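\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\eH}{e^{H_G}}
\newcommand{\eL}{e^{L^2_\rho}}
\newcommand{\CH}{C_{H_G}}
\newcommand{\CL}{C_{L^2_\rho}}
\newcommand{\lo}{\lambda_{opt}}
\newcommand{\tlo}{\widetilde\lambda_{opt}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\begin{document}

\begin{center}
{\Large Small noise limits of adaptive RKHS regularization:\\[2pt]
a corrected theorem with a short proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Lu and Ou compare an adaptive RKHS regularizer with the $L^2$ regularizer through their mean-square errors at small noise. Their main theorem is false as printed. We give a short proof of a corrected theorem with the same hypotheses and with remainders at least as precise. The proof writes the hyper-parameter as the tangent of an angle. One trigonometric identity then locates the optimal RKHS parameter, makes the $L^2$ error strongly convex, and shows that the RKHS error is the smaller one. For exponential spectra, the leading coefficients are nonconstant periodic functions of $\log\sigma$. For power spectra $i^{-\theta}$, both errors have order $\sigma^{1-1/\theta}$, and we compute the constants. The qualitative conclusion of Lu and Ou holds in both cases.
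\end{abstract}

\section{Introduction}

We study the recovery of a function $\phi$ from the noisy Fredholm equation
\begin{equation}\label{eq:model}
y(t)=\int_{\mathcal S}K(t,s)\phi(s)\,\nu(ds)+\sigma\dot W(t)=:L_K\phi(t)+\sigma\dot W(t),\qquad t\in\mathcal T .
\end{equation}
Lu and Ou \cite{LO} compare two Tikhonov penalties for this problem: a weighted $L^2$ norm, and the norm of a reproducing kernel Hilbert space (RKHS) $H_G$ built from the operator, following \cite{LLA}. Let $\lambda_i$ be the positive eigenvalues of $L_K^*L_K$, and let $c_i$ be the corresponding coefficients of the true solution. The mean-square errors at hyper-parameter $\lambda>0$ are
\begin{equation}\label{eq:mse}
\eL(\lambda)=\sum_{i\ge1}\frac{\sigma^2\lambda_i+\lambda^2c_i^2}{(\lambda_i+\lambda)^2},
\qquad
\eH(\lambda)=\sum_{i\ge1}\frac{\sigma^2\lambda_i^3+\lambda^2c_i^2}{(\lambda_i^2+\lambda)^2}.
\end{equation}
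Write $\tlo$ and $\lo$ for their respective minimizers, and put $M_0=\sup_i c_i^2/\lambda_i$. Theorem 3.1 of \cite{LO} makes four claims as $\sigma\to0$.
\begin{itemize}
\item[(A)] If $\lambda_i=e^{-\theta i}$ and $M_0<\infty$, then $\eH(\sigma^2)\le(1+M_0)\frac{\pi}{4\theta}\sigma+O(\sigma^2)$ and $\eL(\sigma)\le(1+M_0)\frac2\theta\sigma+O(\sigma^2)$.
\item[(B)] If $c_i^2=\lambda_i=e^{-\theta i}$, then $\lo=\sigma^2$ and $\tlo=\sigma+O(\sigma^2)$. The corresponding errors are $\frac{\pi}{4\theta}\sigma+O(\sigma^2)$ and $\frac2\theta\sigma+O(\sigma^2)$.
\item[(C)] If $\lambda_i=i^{-\theta}$ and $M_0<\infty$, then $\eH(\sigma^2)$ and $\eL(\sigma)$ are at most constant multiples of $(1+M_0)\sigma$.
\item[(D)] If $c_i^2=\lambda_i=i^{-\theta}$, then $\lo=\sigma^2$ and $\tlo\sim\sigma\sqrt{(\theta+1)/(\theta-1)}$. The corresponding errors are asymptotic to $\CH\sigma$ and $2\CH\sigma$, where
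\begin{equation}\label{eq:CH}
\CH=\frac1{2\theta}\,\Gamma\Big(\frac12-\frac1{2\theta}\Big)\Gamma\Big(\frac12+\frac1{2\theta}\Big).
\end{equation}
\end{itemize}

\emph{None of the four holds as stated.} Take $c_i^2=\lambda_i$ and $\sigma=\lambda_n$, and let $n\to\infty$. The $n$th term of $\eH(\sigma^2)$ equals $\sigma/2$, and so does that of $\eL(\sigma)$. For $\lambda_i=e^{-10i}$, this contradicts (B) and both bounds in (A). For $\lambda_i=i^{-\theta}$, each of the $n$ terms with $n\le i<2n$ is at least $2^{-\theta-1}\sigma$. The errors are therefore not $O(\sigma)$, contrary to (C) and (D). We prove a corrected theorem instead, and check it against each of the original claims.

The closest later work is by Lang and Lu \cite{LL}, who find the orders of the optimal errors for a family of fractional penalties. Their theorem already gives the correct exponent $1-1/\theta$ for power spectra. This exponent also appears in the upper bounds of Wang, Lu and Yu \cite[Theorem 3.4]{WLY}. Neither theorem identifies the leading coefficients, which are needed to separate the two regularizers here. The proofs in \cite{LO,LL} derive a critical point equation, approximate the series in it by integrals, solve the approximate equation, and substitute the result into the error.

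\subsection{Main contributions}
\begin{itemize}
\item \emph{A shorter proof.} We replace the critical point equations and the ten series expansions of \cite{LO} by one identity (Lemma \ref{lem:angle}), one comparison of a sum with an integral (Lemma \ref{lem:series}), and two Beta integrals. No differentiated series has to be expanded. The identity also gives uniqueness of the optimal parameters, and it orders the two errors without evaluating either.
\item \emph{A corrected statement.} Theorem \ref{thm:main} gives the true asymptotics of every quantity in (B) and (D), and valid bounds in place of (A) and (C).
\end{itemize}

Several ingredients are classical. The optimality of $\lambda=\sigma^2$ is the optimality of the Wiener filter; see \cite{ADLRS} for its Tikhonov form. The comparison of a unimodal sum with its integral is folklore. Periodic fluctuations of sums over geometric scales, and their Fourier coefficients, are standard in the theory of harmonic sums \cite{FGD}. We know of no earlier use of the angular convexity for these errors.

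Section \ref{sec:setting} derives \eqref{eq:mse}, and Section \ref{sec:main} states and proves the theorem. Section \ref{sec:compare}, which the proof does not use, compares it with (A)--(D). Section \ref{sec:end} discusses limitations and concludes.

\section{The regularized estimators and their errors}\label{sec:setting}

Let $\mathcal S,\mathcal T\subset\R$ be compact sets with finite measures $\nu,\mu$. Let $K$ be continuous, and let $\dot W$ be white noise on $L^2_\mu$. As in \cite{LO}, define a probability measure $\rho$ by the density $w(s)=Z^{-1}\int|K(t,s)|\,\mu(dt)$ with respect to $\nu$, and regard $L_K$ as a map $L^2_\rho\to L^2_\mu$. Its kernel with respect to $\rho$ is $K/w$, so
\[
\sum_i\lambda_i=\iint (K/w)^2\,d\mu\,d\rho\le\|K\|_\infty Z\,\nu(\mathcal S)<\infty .
\]
In particular, $\lambda_i=i^{-\theta}$ forces $\theta>1$.

Let $\psi_i$ be orthonormal eigenfunctions of $L_K^*L_K$ for the eigenvalues $\lambda_i>0$. The space $H_G$ consists of the functions $\sum a_i\psi_i$ with finite squared norm $\sum a_i^2/\lambda_i$. The two estimators minimize
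\[
\|L_K\phi\|_{L^2_\mu}^2-2\langle y,L_K\phi\rangle+\lambda\|\phi\|^2 ,
\]
where the last norm is that of $L^2_\rho$ or of $H_G$.

\begin{proposition}[Mean-square errors]
If $\phi_{true}=\sum c_i\psi_i$, the expected squared $L^2_\rho$ errors of the two estimators are given by \eqref{eq:mse}.
\end{proposition}

\begin{proof}
The functions $u_i=\lambda_i^{-1/2}L_K\psi_i$ are orthonormal. Hence $y_i=\langle y,u_i\rangle=\sqrt{\lambda_i}\,c_i+\sigma\xi_i$, with $\xi_i$ standard Gaussian. Neither estimator has a component in $\ker L_K$. At $\phi=\sum a_i\psi_i$ the objective is $\sum[(\lambda_i+\tau_i)a_i^2-2\sqrt{\lambda_i}\,y_ia_i]$, where $\tau_i=\lambda$ for $L^2_\rho$ and $\tau_i=\lambda/\lambda_i$ for $H_G$. It is minimized by $a_i=\sqrt{\lambda_i}\,y_i/(\lambda_i+\tau_i)$, whose penalty is almost surely finite because $\sum\lambda_i/\tau_i<\infty$. Thus
\[
a_i-c_i=\frac{\sigma\sqrt{\lambda_i}\,\xi_i-\tau_ic_i}{\lambda_i+\tau_i}.
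\]
Square, take expectations, and sum over $i$.
\end{proof}

\section{Convergence of the estimators in the small noise limit}\label{sec:main}

Put $p=1/\theta$. For $x>0$, define
\[
v(x)=\frac{x^3}{(1+x^2)^2},\qquad b(x)=\frac{x}{(1+x^2)^2},\qquad
h(x)=\frac{x}{1+x^2},\qquad g(x)=\frac{x}{(1+x)^2}.
\]
Here $v$ and $b$ describe the variance and the squared bias of the RKHS estimator. Note that $h=v+b$ and $g<h$. For $f\in\{v,b,h,g\}$ and $t>0$, set
\[
S_f(t)=\sum_{i\ge1}f(\lambda_i/t),\qquad P_f(t)=\sum_{i\in\Z}f(e^{-\theta i}/t).
\]
We call a function $P$ \emph{log-periodic} if $P(e^\theta t)=P(t)$ for all $t>0$. Its \emph{mean} is $p\int_0^\theta P(e^u)\,du$.

\begin{theorem}[Corrected small noise limits]\label{thm:main}
The errors in \eqref{eq:mse} satisfy the following. Inequalities hold for every $\sigma>0$, and asymptotic statements refer to $\sigma\to0$.

\medskip\noindent
\textbf{Exponential spectrum.} Let $\lambda_i=e^{-\theta i}$ with $\theta>0$. The functions $P_v,P_b,P_h,P_g$ are positive, continuous and log-periodic, with means $\frac{\pi}{4\theta},\frac{\pi}{4\theta},\frac{\pi}{2\theta},\frac1\theta$.
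\begin{itemize}
\item[\rm(a)] If $M_0<\infty$, then
\begin{align*}
\eH(\sigma^2)&\le\sigma\,[P_v(\sigma)+M_0P_b(\sigma)]\le(1+M_0)\Big(\frac{\pi}{4\theta}+\frac13\Big)\sigma,\\
\eL(\sigma)&\le(1+M_0)\,\sigma P_g(\sigma)\le(1+M_0)\Big(\frac1\theta+\frac14\Big)\sigma .
\end{align*}
When $c_i^2=M_0\lambda_i$, the first inequality in each line is an equality up to $O(\sigma^2)$.
\item[\rm(b)] The function $r\mapsto(r+r^{-1})P_g(r\sigma)$ on $(0,\infty)$ has a unique minimizer $R(\sigma)$. Let $Q(\sigma)$ be its minimum. Then $R$ and $Q$ are log-periodic, and $\inf(Q-P_h)>0$. If $c_i^2=\lambda_i$, then
\begin{align*}
\lo&=\sigma^2,&\eH(\lo)&=\sigma P_h(\sigma)+O(\sigma^2),\\
\tlo&=\sigma R(\sigma)+O(\sigma^2),&\eL(\tlo)&=\sigma Q(\sigma)+O(\sigma^2).
\end{align*}
\end{itemize}
\textbf{Power spectrum.} Let $\lambda_i=i^{-\theta}$ with $\theta>1$, and let $\CH$ be as in \eqref{eq:CH}.
\begin{itemize}
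\item[\rm(c)] If $M_0<\infty$, then $\eH(\sigma^2)$ and $\eL(\sigma)$ are both at most $(1+M_0)(\CH\sigma^{1-p}+\sigma/2)$.
\item[\rm(d)] If $c_i^2=\lambda_i$, then
\begin{align*}
\lo&=\sigma^2,&\eH(\lo)&=\CH\sigma^{1-p}+O(\sigma),\\
\tlo&=\sigma(r_*+o(1)),&\eL(\tlo)&=\CL\sigma^{1-p}+O(\sigma),
\end{align*}
where
\[
r_*=\sqrt{\frac{\theta+1}{\theta-1}},\qquad
\CL=\frac{\pi p^2}{\sin\pi p}\,\big(r_*^{1-p}+r_*^{-1-p}\big).
\]
Moreover, $\CH<\CL<2\CH$.
\end{itemize}
\end{theorem}

The bounds in (a) and (c) apply in particular to the infima over $\lambda$. The proof uses two lemmas. The first concerns the function
\[
k_r(x)=\frac{(1+r^2)\,x}{(x+r)^2}=(r+r^{-1})\,g(x/r),\qquad r,x>0 .
\]

\begin{lemma}[The hyper-parameter as an angle]\label{lem:angle}
We have
\begin{equation}\label{eq:angle}
k_r(x)=h(x)\,\csc^2(\arctan r+\arctan x).
\end{equation}
In particular, $k_r(x)\ge h(x)$, with equality exactly when $rx=1$.

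Let $x_i>0$ satisfy $0<m:=\sum_ih(x_i)<\infty$. Then $F(r)=\sum_ik_r(x_i)$ is a finite, strictly convex function of $\alpha=\arctan r\in(0,\pi/2)$. If $r_0$ minimizes $F$, then
\begin{equation}\label{eq:growth}
F(r)-F(r_0)\ge m\,(\arctan r-\arctan r_0)^2 .
\end{equation}
\end{lemma}

\begin{proof}
The addition formula gives $\sin(\arctan r+\arctan x)=(r+x)/\sqrt{(1+r^2)(1+x^2)}$, which is \eqref{eq:angle}. For fixed $r$ the cosecant is bounded in $x$, so $F$ is finite. On $(0,\pi)$ we have $(\csc^2)''=6\csc^4-4\csc^2\ge2$. Hence, for any $\alpha_0$, the function $F(\tan\alpha)-m(\alpha-\alpha_0)^2$ is a sum of convex functions. This proves strict convexity. At $\alpha_0=\arctan r_0$, this convex function has the same one-sided derivatives as $F(\tan\alpha)$. It is therefore also minimized at $\alpha_0$, which is \eqref{eq:growth}.
\end{proof}

The second lemma estimates all the series at once. Let $J_f(z)=\int_0^\infty f(x)x^{-1-z}dx$ for $|\operatorname{Re}z|<1$. Euler's Beta integral and reflection formula give
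\begin{equation}\label{eq:beta}
\begin{aligned}
J_g(z)&=\Gamma(1-z)\Gamma(1+z)=\frac{\pi z}{\sin\pi z},\\
J_h(z)&=\frac12\,\Gamma\Big(\frac{1-z}2\Big)\Gamma\Big(\frac{1+z}2\Big)=\frac{\pi}{2\cos(\pi z/2)} .
\end{aligned}
\end{equation}
Thus $J_g(0)=1$, $J_h(0)=\pi/2$ and $\CH=pJ_h(p)$. Since $v(1/x)=b(x)$ and $v+b=h$, we also have $J_v(0)=J_b(0)=\pi/4$.

\begin{lemma}[Series estimate]\label{lem:series}
Let $f\in\{v,b,h,g\}$ and $t>0$. For the power spectrum,
\begin{equation}\label{eq:pow}
|S_f(t)-pJ_f(p)\,t^{-p}|\le\max f .
\end{equation}
For the exponential spectrum, $P_f$ is positive, continuous and log-periodic with mean $pJ_f(0)$, and
\begin{equation}\label{eq:exp}
|P_f(t)-pJ_f(0)|\le\max f,\qquad 0\le P_f(t)-S_f(t)\le\frac{t}{1-e^{-\theta}} .
\end{equation}
\end{lemma}

\begin{proof}
Let $U\ge0$ be a bounded integrable function on $\R$ that is first nondecreasing and then nonincreasing. For $a>0$ the set $\{U>a\}$ is an interval, so the number of integers in it differs from its length by at most one. Integrating over $a$ gives
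\[
\Big|\sum_{i\in\Z}U(i)-\int_\R U\Big|\le\sup U .
\]
Each $f$ increases and then decreases. Take $U(u)=f(u^{-\theta}/t)$ for $u>0$, and $U(u)=0$ otherwise. Its integral is $pJ_f(p)t^{-p}$, which proves \eqref{eq:pow}. Next take $U(u)=f(e^{-\theta u}/t)$. Its integral is $pJ_f(0)$, which proves the first bound in \eqref{eq:exp}.

Since $f(x)\le\min(x,1/x)$, the series $P_f$ converges locally uniformly, and its terms with $i\le0$ sum to at most $t/(1-e^{-\theta})$. Shifting the index gives log-periodicity. Termwise integration gives the mean $p\int_\R f(e^{-u})\,du=pJ_f(0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $x_i=\lambda_i/\sigma$.

\medskip\noindent\textbf{Parts (a) and (c).}
Inserting $c_i^2\le M_0\lambda_i$ in \eqref{eq:mse} gives
\[
\eH(\sigma^2)\le\sigma[S_v(\sigma)+M_0S_b(\sigma)],\qquad \eL(\sigma)\le(1+M_0)\,\sigma S_g(\sigma),
\]
with equality when $c_i^2=M_0\lambda_i$. Part (a) follows from \eqref{eq:exp}, since $\max v=\max b=3\sqrt3/16<1/3$ and $\max g=1/4$. Both right-hand sides are at most $(1+M_0)\sigma S_h(\sigma)$. Part (c) therefore follows from \eqref{eq:pow} and $\max h=1/2$.

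\medskip\noindent\textbf{The RKHS error in Parts (b) and (d).}
From now on, $c_i^2=\lambda_i$. Then \eqref{eq:mse} reads
\[
\eH(r\sigma^2)=\sigma\sum_{i\ge1}k_{r/x_i}(x_i),\qquad
\eL(r\sigma)=\sigma\Phi(r),
\]
where
\[
\Phi(r)=\sum_{i\ge1}k_r(x_i)=(r+r^{-1})S_g(r\sigma).
\]
By Lemma \ref{lem:angle}, every term of $\eH(r\sigma^2)$ is minimized exactly at $r=1$. Hence $\lo=\sigma^2$ and $\eH(\lo)=\sigma S_h(\sigma)$. Lemma \ref{lem:series} gives both expansions of this error.

\medskip\noindent\textbf{Location of the $L^2_\rho$ minimizer.}
Let $q=0$ for the exponential spectrum and $q=p<1$ for the power spectrum. By Lemma \ref{lem:series}, there is $\kappa\ge1$ such that $\kappa^{-1}\le t^qS_g(t)\le\kappa$ for all small $t$. In the exponential case, choose it so that also $\kappa^{-1}\le P_g\le\kappa$. For fixed $r$ and small $\sigma$,
\[
\frac{\Phi(r)}{\Phi(1)}\ge\frac{r^{1-q}+r^{-1-q}}{2\kappa^2}.
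\]
Fix $N$ with $N^{1-q}>2\kappa^2$, and put $I=[1/N,N]$. For small $\sigma$, the function $\Phi$ exceeds $\Phi(1)$ at both ends of $I$. It is strictly convex in $\arctan r$, so it has a unique global minimizer $\tilde r=\tlo/\sigma$, and $\tilde r\in I$.

\medskip\noindent\textbf{The $L^2_\rho$ error in Part (b).}
Extend $x_i=e^{-\theta i}/\sigma$ to all $i\in\Z$, and put
\[
\Psi(r)=\sum_{i\in\Z}k_r(x_i)=(r+r^{-1})P_g(r\sigma).
\]
The preceding argument applies to $\Psi$ for every $\sigma>0$, and gives a unique minimizer $R=R(\sigma)\in I$. Hence $R$ and $Q$ are log-periodic, and $Q=\min_I\Psi$ is continuous in $\sigma$. At most one $x_i$ equals $1/R$, so $Q>P_h$ by Lemma \ref{lem:angle}. Continuity and log-periodicity give $\inf(Q-P_h)>0$.

Let $D=\Psi-\Phi=\sum_{i\le0}k_r(x_i)$ and $\sigma\le1$. In this sum $x_i\ge1$, and $\sum_{i\le0}x_i^{-1}=\sigma/(1-e^{-\theta})$. For $x\ge1$ and $r\in I$,
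\[
0\le k_r(x)\le\frac{1+N^2}{x},\qquad
|\partial_rk_r(x)|=\frac{2x\,|rx-1|}{(x+r)^3}\le\frac{2N}{x}.
\]
So $D$ and its Lipschitz constant on $I$ are at most $C\sigma$, where $C$ depends only on $\theta$. The first bound gives $\Phi(\tilde r)=Q(\sigma)+O(\sigma)$. The second, together with \eqref{eq:growth} and $\Phi(\tilde r)\le\Phi(R)$, gives
\[
P_h(\sigma)\Big(\frac{\tilde r-R}{1+N^2}\Big)^2
\le\Psi(\tilde r)-\Psi(R)\le D(\tilde r)-D(R)\le C\sigma\,|\tilde r-R| .
\]
Since $\inf P_h>0$, we obtain $\tilde r=R(\sigma)+O(\sigma)$. Multiplying both estimates by $\sigma$ completes (b).

\medskip\noindent\textbf{The $L^2_\rho$ error in Part (d).}
By \eqref{eq:pow}, uniformly on $I$,
\[
\sigma^p\Phi(r)=\Phi_0(r)+O(\sigma^p),\qquad \Phi_0(r)=pJ_g(p)\,(r^{1-p}+r^{-1-p}).
\]
The unique minimizer of $\Phi_0$ is $r_*$. It lies in $I$, because $\Phi_0>\Phi_0(1)$ outside $I$. Uniform convergence on the compact set $I$ gives $\tilde r\to r_*$ and $\sigma^p\Phi(\tilde r)=\Phi_0(r_*)+O(\sigma^p)$. By \eqref{eq:beta}, $\Phi_0(r_*)=\CL$. Finally, Lemma \ref{lem:angle} and $g<h$ give
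\[
\CH=pJ_h(p)<p\int_0^\infty k_{r_*}(x)\,x^{-1-p}dx=\CL\le\Phi_0(1)=2pJ_g(p)<2\CH .\qedhere
\]
\end{proof}

\section{Examples and comparison with the original statement}\label{sec:compare}

The periodic coefficients cannot be replaced by constants for any $\theta$.

\begin{proposition}[Oscillation of the coefficients]\label{prop:osc}
For every $\theta>0$, none of $P_h$, $P_g$, $Q$, $R$ is constant.
\end{proposition}

\begin{proof}
For $\omega\in(2\pi/\theta)\Z$, termwise integration gives
\[
p\int_0^\theta P_f(e^u)e^{\mathrm i\omega u}du=pJ_f(\mathrm i\omega).
\]
By \eqref{eq:beta}, $J_h(\mathrm i\omega)=\pi/(2\cosh(\pi\omega/2))$ and $J_g(\mathrm i\omega)=\pi\omega/\sinh\pi\omega$. These values are nonzero and decay exponentially. Hence $P_h$ and $P_g$ are smooth and nonconstant.

If $\sigma$ minimizes $P_g$, then $R(\sigma)=1$ and $Q(\sigma)=2\min P_g$. If instead $P_g'(\sigma)\ne0$, then $\Psi'(1)=2\sigma P_g'(\sigma)\ne0$. In that case $R(\sigma)\ne1$, and so $Q(\sigma)>2\min P_g$.
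\end{proof}

\paragraph{Claim (A).} Its RKHS constant is the mean of the optimal coefficient $P_v+M_0P_b$. As a pointwise bound it fails for every $\theta$: take $c_i^2=\lambda_i$, and note that $\max P_h>\pi/(2\theta)$. Its $L^2_\rho$ bound holds for all admissible solutions exactly when $\max P_g\le2/\theta$. This is true for $\theta\le4$ by Part (a), and false for $\theta\ge8$ because $P_g(1)>1/4$.

\paragraph{Claim (B).} The formula $\lo=\sigma^2$ is correct. By Part (b) and Proposition \ref{prop:osc}, the other three quantities, divided by $\sigma$, have no limit. Constants do emerge as $\theta\to0$. Indeed, \eqref{eq:exp} and
\[
(R+R^{-1})\min P_g\le Q\le2\max P_g
\]
show that $\theta P_h\to\pi/2$, $\theta Q\to2$ and $R\to1$, uniformly in $\sigma$. These are the values in (B), except that $\pi/4$ must be doubled. The proof in \cite{LO} misses the oscillation because it replaces sums by integrals with an error $O(1)$. The summands depend on $\lambda$, and the discrepancy has the same order as the main term.

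\paragraph{Claims (C) and (D).} The rate $\sigma$ must be replaced by $\sigma^{1-1/\theta}$. Both optimal parameters and the constant $\CH$ are correct. The ratio of the two optimal errors tends to a number strictly between $1$ and $2$, rather than to $2$.

\paragraph{Kernels with these spectra.} The counterexamples occur for actual equations \eqref{eq:model}. Take $\mathcal S=\mathcal T=[0,1]$ with Lebesgue measure, $\psi_1=1$, and $\psi_i(s)=\sqrt2\cos((i-1)\pi s)$ for $i\ge2$. Put $K(t,s)=\sum_i\sqrt{\lambda_i}\,\psi_i(t)\psi_i(s)$. For either spectrum with $\theta\ge6$, we have $2\sum_{i\ge2}\sqrt{\lambda_i}<\sqrt{\lambda_1}$, so $K$ is continuous and positive. Since $\int_0^1K(t,s)\,dt$ is constant, $\rho$ is Lebesgue measure. The eigenvalues of $L_K^*L_K$ are then exactly the $\lambda_i$.

\section{Limitations and conclusion}\label{sec:end}

Both spectral hypotheses require an operator of infinite rank, whereas a finite observation mesh gives finite rank. For this reason we allowed any finite measure $\mu$; the proof itself uses only the series \eqref{eq:mse}. As in \cite{LO}, the sharp statements assume $c_i^2=\lambda_i$ and use the oracle hyper-parameter. They do not cover parameters selected from the data. Our corrections refer to the arXiv text of \cite{LO}, whose claims are reproduced in (A)--(D).

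Within this setting, the comparison proposed by Lu and Ou is valid. The two optimally tuned regularizers converge at the same rate, and the RKHS regularizer has the strictly smaller leading coefficient. Identity \eqref{eq:angle} explains why: the RKHS penalty minimizes the error of every mode at the same hyper-parameter, while the $L^2_\rho$ penalty minimizes the error of at most one mode at a time.

\begin{thebibliography}{9}

\bibitem{ADLRS}
G.~S. Alberti, E.~De Vito, M.~Lassas, L.~Ratti, and M.~Santacesaria.
Learning the optimal Tikhonov regularizer for inverse problems.
arXiv:2106.06513, 2021.

\bibitem{FGD}
P.~Flajolet, X.~Gourdon, and P.~Dumas.
Mellin transforms and asymptotics: harmonic sums.
\emph{Theoretical Computer Science}, 144:3--58, 1995.

\bibitem{LL}
Q.~Lang and F.~Lu.
Small noise analysis for Tikhonov and RKHS regularizations.
arXiv:2305.11055, 2023.

\bibitem{LLA}
F.~Lu, Q.~Lang, and Q.~An.
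Data adaptive RKHS Tikhonov regularization for learning kernels in operators.
\emph{Mathematical and Scientific Machine Learning}, PMLR 190:158--172, 2022.

\bibitem{LO}
F.~Lu and M.-J.~Y. Ou.
An adaptive RKHS regularization for Fredholm integral equations.
arXiv:2303.13737, 2023.

\bibitem{WLY}
J.~Wang, F.~Lu, and Y.~Yu.
When rough data helps: a phase transition in convergence rates for kernel recovery in integral operators.
arXiv:2606.17672, 2026.

\end{thebibliography}

\end{document}
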